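# CONTINUITY OF ONE-VARIABLE MIXED-INTEGER MINIMIZATION MODELS IS UNDECIDABLE OVER REAL GALOIS NUMBER FIELDS OF DEGREE AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider optimal value functions of mixed-integer linear programs with a single right-hand-side parameter $x\ge 0$. Over any real Galois number field of degree at least three, such as $\mathbb Q(\sqrt2,\sqrt3)$, no algorithm decides whether such a function is continuous, is lower semi-continuous, or has a rational or polyhedral union model. This holds for programs with a bounded number of variables and constraints and with optimal values in $[0,1]$. The position of the first discontinuity has no computable bound. In the other direction, for algebraic data and values in $[0,1]$, we show that continuity is decidable on every bounded interval. Over quadratic fields it is decidable on the whole half-line, by a theorem of Hieronymi.

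AMS Subject Classification: 90C11, 90C31, 03D35

Key Words: mixed-integer programming, parametric optimization, minimization models, algebraic units, undecidability

## 1. Introduction

This report sets a limit on extending the results of Meyer, Thakkar and Hallman [11] to models with irrational coefficients. Those authors give simple tests for a piecewise-linear function on $[0,+\infty)$ to have a mixed-integer minimization model (MIMM) with rational coefficients, or a polyhedral union minimization model (PUMM). They also tabulate the continuity properties of each class of models. For unrestricted MIMM's, in which coefficients such as $\sqrt2$ are allowed, the entry in their Table 2 is "Not established". We show that with algebraic data there is no algorithmic criterion for continuity in this class, nor for membership in any of the smaller classes.

As an illustration, take the purchase cost function of [11, (1.2)]:

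$$\varphi(x)=\begin{cases}2x&\text{if }x\in[0,1]\\ 2&\text{if }x\in[1,2]\\ x&\text{if }x\ge2.\end{cases}\tag{1.1}$$

It has a rational MIMM. From any polynomial $p$ with integer coefficients we will construct a MIMM over $\mathbb Q(\sqrt2,\sqrt3)$ for a continuous piecewise-linear function $\varphi+g_p$, with $0\le g_p\le1$. If $p$ has no zero in non-negative integers, this is just another model for $\varphi$. Otherwise the function has infinitely many breakpoints, and it has neither a rational MIMM nor a PUMM. No algorithm can tell the two cases apart.

The rationally representable sets were characterized by Jeroslow and Lowe [6]. For irrational data, the closest earlier results concern linear arithmetic with an algebraic scalar $\theta$. Khachiyan and Porkolab [7] showed that integer feasibility is decidable. Hieronymi [3], building on [5], showed that the first-order theory of $(\mathbb R,<,+,\mathbb Z,x\mapsto\theta x)$ is decidable for quadratic $\theta$ and undecidable in higher degree. Hieronymi, Nguyen and Pak [4, Theorem 1.5] obtained undecidability in higher degree with four alternating blocks of 20000 integer variables each. (For a different language, with two power predicates, two blocks suffice [14].)

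These undecidability results do not apply to a model of one variable. The assertion that such a model has value at most zero everywhere has *one* universally quantified real variable, followed by one existential block. The main difficulty is therefore to recover arbitrarily many independent integers from one real number by linear constraints. Moreover, the constraints must be feasible for *every* value of that number, since an infeasible value would itself spoil the optimal value function. Proposition 4.2 does this.

Section 2 contains definitions and two facts about models. Section 3 uses algebraic units to describe arithmetic progressions. Section 4 proves the main theorem, for real Galois fields of degree at least three. Section 5 shows that both the unbounded domain and the bound on the degree are needed, and section 6 collects the results.

## 2. Models Defined by Linear Conditions

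As in [11], a *MIMM* for a function $f$ on $[0,+\infty)$ is a program

$$\min\ z\quad\text{s.t.}\quad A_0z+A_1u+A_2v=b-A_3x,\quad u\ge0\text{ and integer},\quad v\ge0,\tag{2.1}$$

whose optimal value is $f(x)$ for each $x\ge0$ and is attained when finite. We freely use inequalities and variables of unrestricted sign. The MIMM is *rational* if the $A_i$ are rational; $b$ may be real. It is *over $K$* if the $A_i$ and $b$ have entries in the field $K$. In a *PUMM*, the requirements on $u$ are replaced by membership in a finite union of polyhedra. Linear programming models and bounded-integer MIMM's are special PUMM's.

Let $K\subset\mathbb R$ be a number field other than $\mathbb Q$, and fix an irrational $\theta\in K\cap(0,1)$. A *condition* is a finite Boolean combination of linear inequalities with coefficients in $K$. A set $S\subseteq\mathbb R$ is *representable* if, for some condition $\Phi$,

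$$S=\{x\mid \Phi(x,u)\text{ for some }u\in\mathbb Z^k\}.$$

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbb N=\{0,1,\dots\}$.

The first lemma uses Meyer's device of an irrational coefficient as a switch ([10]; see also [11, section 3]).

**Lemma 2.1:** From a condition representing $S$ one can compute a MIMM over $K$ for the function that equals 0 on $S$ and 1 elsewhere. If $S$ is closed and nonempty, one can also compute a MIMM over $K$ for $\operatorname{dist}(x,S)$. The numbers of variables and constraints are bounded in terms of $k$ and the number of inequalities in the condition.

**Proof:** Write $\Phi$ as a disjunction of clauses, each a conjunction of inequalities $\ell\le0$ or $\ell<0$. Introduce a real variable $\delta$ and integer variables $m_0,n_0$ with

$$n_0\ge1,\qquad 0\le\theta n_0-m_0\le\delta.$$

This is solvable exactly when $\delta>0$. Replace each $\ell<0$ by $\ell+\delta\le0$.

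For clause $j$, introduce $\beta_j\in\{0,1\}$ and integers $m_j,n_j$ with

$$0\le\theta n_j-m_j\le1-\beta_j,$$

and replace each inequality $\ell\le0$ of the clause by $\ell\le n_j$. If $\beta_j=1$, then $n_j=0$ and the clause is enforced. If $\beta_j=0$, then $n_j$ is arbitrary and the clause imposes nothing.

For the first model, minimize $1-\sum\beta_j$ subject to $\sum\beta_j\le1$. For the second, replace $x$ by a new variable $x'$, require $\sum\beta_j=1$, and minimize $z$ subject to $-z\le x-x'\le z$. ∎

The second lemma will be used to rule out the smaller model classes.

**Lemma 2.2:** Let $h:[0,+\infty)\to[0,+\infty]$ have a rational MIMM or a PUMM. If $h(n\theta)=0$ for all large integers $n$, then $h(x)=0$ for all large $x$.

**Proof:** Add the constraints $x\ge0$ and $z\le0$ to the model. The zero set $Z$ of $h$ is the projection of the resulting feasible set onto $x$. For a PUMM, $Z$ is an unbounded finite union of intervals, so it contains a half-line.

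For a rational MIMM, the underlying polyhedron is the sum of a polytope and a cone generated by finitely many integer vectors. Splitting the multipliers of these vectors into integer and fractional parts gives $Z=Z_0+H$, where $Z_0$ is compact and $H$ is an additive submonoid of $\mathbb N$. Since $Z$ is unbounded, $H\ne\{0\}$.

Let $q$ be the greatest common divisor of $H$. Then $H$ contains all large multiples of $q$, so beyond some point $Z$ coincides with the closed periodic set $Z_0+q\mathbb Z$. The large multiples of $\theta$ are dense modulo $q$, so this set is $\mathbb R$. ∎

## 3. Units and Arithmetic Progressions

In this section and the next, $K\subset\mathbb R$ is Galois over $\mathbb Q$, of degree $d\ge3$, with automorphisms $\sigma_1,\dots,\sigma_d$. Put

$$\Lambda=\{(\sigma_1a,\dots,\sigma_da)\mid a\text{ an algebraic integer of }K\}\subset\mathbb R^d.$$

Vectors are multiplied and divided coordinatewise, and an integer $n$ is identified with $(n,\dots,n)$. Then $\Lambda$ is both a lattice and a ring. A variable in $\Lambda$ stands for $d$ integer variables, and its coordinates are linear forms in them with coefficients in $K$. Hence conditions may refer to these coordinates.

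We use three standard facts. Here $e_1,\dots,e_d$ are the coordinate vectors, and a vector is *positive* if all its coordinates are.

* **(F1)** A nonzero $a\in\Lambda$ has no zero coordinate, and $\|a\|\ge1$.
* **(F2)** For each $i$, the set $\mathbb Re_i+\Lambda$ is dense in $\mathbb R^d$. This is Kronecker's theorem: the dual lattice consists of conjugate vectors of elements of $K$, so none of its nonzero vectors is orthogonal to $e_i$.
* **(F3)** The logarithms of the positive units of $\Lambda$ form a full lattice in the hyperplane $\sum h_i=0$ (Dirichlet).

Units with nearly prescribed ratios of conjugates are a classical tool in Diophantine approximation; see [1] and [12]. We need the following forms.

**Lemma 3.1:**

(a) There is a sequence of positive units $\lambda$ with $\lambda_1\to\infty$, and with $\lambda_i\to0$ and $\lambda_i/\lambda_2\to1$ for $i\ge2$.

(b) There is a sequence of positive units $\eta$ with $\eta_2\to1$, $\eta_2\ne1$, $\eta_3\to0$, and $\eta_i\to\infty$ for $i\ne2,3$.

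(c) For every nonempty open interval $I\subset(0,\infty)$ and every $B$, there is a positive unit $\mu$ with $\mu_2\in I$, $\mu_3<1$, and $\mu_i>B$ for $i\ne2,3$.

**Proof:** Let $\sum h_i=0$. By (F3) and the pigeonhole principle, there are integers $n\to\infty$ and positive units whose logarithms differ from $nh$ by vectors tending to 0.

For (a), take $h=(d-1,-1,\dots,-1)$. For (b), take $h_2=0$, $h_3=2-d$, and $h_i=1$ otherwise. Far enough along the sequence $\eta\ne1$, so $\eta_2\ne1$ by (F1).

By (b), the numbers $\log\mu_2$, for positive units $\mu$, form a non-discrete and hence dense subgroup of $\mathbb R$. For (c), choose a positive unit with second coordinate in $I$ and multiply it by a far term of the sequence in (b). ∎

We call the sequence in (a) the *balanced sequence*.

Now let $\Gamma$ be a lattice, equipped with a finite family of linear forms over $K$ that includes a coordinate system. Write $u\sqsubseteq w$ if, for each form $\ell$ in the family, $\ell(u)$ lies in the closed interval between $0$ and $\ell(w)$. (For the coordinate forms alone, this is the order associated with Graver's test sets [2].) The relation $u\sqsubseteq w$ is a condition. For $v,w\in\Gamma$, let $\operatorname{Prog}(v,w)$ be the statement

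$$v\ne0,\quad\text{and for all }u\in\Gamma:\quad (u\sqsubseteq w\text{ and }u\ne0)\ \Rightarrow\ u-v\sqsubseteq w.\tag{3.1}$$

**Lemma 3.2:** Let $v\neq0$. Then $\operatorname{Prog}(v,w)$ holds if and only if, for some $N\in\mathbb N$,

$$w=Nv\quad\text{and}\quad\{u\in\Gamma\mid u\sqsubseteq w\}=\{0,v,\dots,Nv\}.$$

**Proof:** Sufficiency is clear. Conversely, the set $\{u\in\Gamma\mid u\sqsubseteq w\}$ is finite. By (3.1), repeated subtraction of $v$ from any member stays in the set until it reaches 0, and so it must reach 0. Thus every member, including $w$, lies in $\mathbb Nv$. Finally, for $j\in\mathbb N$ we have $jv\sqsubseteq Nv$ exactly when $j\le N$. ∎

We use two such lattices.

* $\Gamma_1=\Lambda$, with the forms $u_i$ for $1\le i\le d$, and $u_i-u_2$ for $i\ge3$.
* $\Gamma_2=\mathbb Z\times\mathbb Z\times\Lambda\times\Lambda\cong\mathbb Z^{2d+2}$, with elements $(y,z,u,u')$. Its forms are the $2d+2$ integer coordinates, all $u_i$ and $u_i'$, and
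$$u_2-y,\qquad u_2'-z,\qquad (u_2-y)-(u_2'-z).$$

**Lemma 3.3:** Let $m,N\in\mathbb N$.

(a) In $\Gamma_1$, $\operatorname{Prog}(\lambda,N\lambda)$ holds for all far terms $\lambda$ of the balanced sequence.

(b) In $\Gamma_2$, $\operatorname{Prog}(v,Nv)$ holds for some $v$ whose first two entries are $1$ and $m$.

**Proof:** (a) If $u\sqsubseteq N\lambda$, then $a=u/\lambda$ lies in the fixed finite set $\Lambda\cap[0,N]^d$, and

$$|(\lambda_i/\lambda_2)a_i-a_2|\le N|\lambda_i/\lambda_2-1|\qquad(i\ge3).$$

For far terms $\lambda$, this forces $a_2=\dots=a_d$. All distinct conjugates of an element of $K$ occur equally often among its $d$ coordinates, and $d-1>d/2$. So $a$ is an integer in $[0,N]$, as required.

(b) Take $v=(1,m,\eta^m,m\eta)$, with $\eta$ as in Lemma 3.1(b), and put $\delta=\eta_2-1$. Suppose $(y,z,u,u')\sqsubseteq Nv$, and set $a=u/\eta^m$ and $a'=u'/\eta$. Then $(y,z,a,a')$ lies in a finite set that does not depend on $\eta$. Also

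$$|\eta_2^ma_2-y|\le N|\eta_2^m-1|,\qquad |\eta_2a_2'-z|\le Nm|\delta|.$$

For far terms $\eta$, these force $a_2=y$ and $a'_2=z$. By (F1), $a=y$ and $a'=z$. The last form now gives

$$\bigl|y\bigl((1+\delta)^m-1\bigr)-z\delta\bigr|\le N\bigl|(1+\delta)^m-1-m\delta\bigr|.$$

Dividing by $|\delta|\neq0$ shows that $|my-z|<1$ for far terms $\eta$. Hence $z=my$ and $(y,z,u,u')=yv$, with $0\le y\le N$. ∎

Long progressions have also been used to recover multiplication by Konieczny [8], for generalized polynomials. Here they give the following statement.

**Lemma 3.4:** Let $k=2d+2$. From $p\in\mathbb Z[y_1,\dots,y_s]$ one can compute $r\ge s$ and a condition $\Phi(y,u)$ on $\mathbb Z^r\times\mathbb Z^k$, with $r$ and the number of inequalities bounded in terms of $K$, $s$ and $\deg p$, such that:

(i) if $\Phi(y,u)$ holds for all $u\in\mathbb Z^k$ with $\|u\|\le\|y\|$, then $(y_1,\dots,y_s)$ is a zero of $p$ in $\mathbb N^s$;

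(ii) every zero of $p$ in $\mathbb N^s$ extends to a $y\in\mathbb Z^r$ such that $\Phi(y,u)$ holds for all $u\in\mathbb Z^k$.

**Proof:** Introduce a non-negative variable for each monomial of degree between 2 and $\deg p$. The equation $p=0$ becomes one linear equation together with equations of the form $y_iy_j=y_l$.

For each equation of the latter kind, append to $y$ the integer coordinates of two vectors $v,w\in\Gamma_2$. Replace the equation by the requirements that $v$ begin with $(1,y_i)$, that $w$ begin with $(y_j,y_l)$, and that the implication in (3.1) hold for $u$. Let $\Phi$ be the conjunction of all these requirements, the linear equation and the sign constraints.

Any $u\sqsubseteq w$ satisfies $\|u\|\le\|y\|$. So the hypothesis of (i) gives $\operatorname{Prog}(v,w)$. Lemma 3.2 then gives $w=y_jv$, and hence $y_l=y_iy_j$. Part (ii) follows from Lemma 3.3(b). ∎

## 4. Models of One Variable

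We now replace the vector $y$ of Lemma 3.4 by one real number. The tool is a rounding operation that is always possible and is single-valued near lattice points.

Fix an integer $R\ge1$ with $\Lambda+[-R,R]^d=\mathbb R^d$, and let

$$W=\{\xi\in[-R,R]^d\mid \|\xi-a\|\ge\tfrac12\text{ for all nonzero }a\in\Lambda\}.$$

Only finitely many $a$ matter. So $W$ is compact, and it is defined by finitely many comparisons of single coordinates with constants in $K$.

For $\varepsilon\in\Lambda$, put $\varepsilon^*=\varepsilon$ if $\varepsilon$ is positive, and $\varepsilon^*=1$ otherwise. Call $a\in\Lambda$ an *$\varepsilon$-rounding* of $\xi\in\mathbb R^d$ if

$$\xi-a\in\varepsilon^*W.\tag{4.1}$$

For positive $\varepsilon$, each comparison $\xi_i\le c$ in the definition of $W$ becomes $\xi_i-a_i\le c\,\varepsilon_i$, and likewise for $\ge$. Thus (4.1) is a condition in $\xi$, $a$ and $\varepsilon$ *jointly*.

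Call $a\in\Lambda$ a *sharp* $\varepsilon$-rounding of $\xi$ if $\varepsilon$ is a positive unit and $\|(\xi-a)/\varepsilon\|<\frac12$.

**Lemma 4.1:** For every $\varepsilon\in\Lambda$, every $\xi$ has an $\varepsilon$-rounding. A sharp $\varepsilon$-rounding is an $\varepsilon$-rounding, and it is the only one.

**Proof:** First let $\varepsilon=1$. If $\|\xi-a\|<\frac12$ for some $a\in\Lambda$, then $\xi-a\in W$ by (F1). For any other $a'\in\Lambda$, the vector $\xi-a'$ is at distance less than $\frac12$ from $a-a'\neq0$, so it is not in $W$. If there is no such $a$, then any lattice point within distance $R$ of $\xi$ is a rounding.

In general, $\varepsilon^*$ times a 1-rounding of $\xi/\varepsilon^*$ is an $\varepsilon$-rounding of $\xi$. If $\varepsilon$ is a positive unit, every $\varepsilon$-rounding arises in this way, because $\varepsilon\Lambda=\Lambda$. ∎

In the rest of this section superscripts are indices. Put $\iota(0)=2$, and $\iota(j)=1$ for $j\ge1$. A *run of length $L$ on $x\in\mathbb R$* consists of points $\varepsilon^0,\dots,\varepsilon^L$ and $a^j,w^j$ ($0\le j<L$) of $\Lambda$ that satisfy the following rules, for $0\le j<L$.

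* **(R0)** $\varepsilon^0$ is a 1-rounding of $xe_1$. Put $t_0=x-\varepsilon^0_1$.
* **(R1)** $a^j$ is an $\varepsilon^j$-rounding of $t_je_{\iota(j)}$. Put $\rho^j=t_je_{\iota(j)}-a^j$ and $t_{j+1}=\rho^j_1$.
* **(R2)** $\varepsilon^{j+1}$ is an $\varepsilon^j$-rounding of $\rho^j_2\,e_3$.
* **(R3)** $w^j$ is an $\varepsilon^L$-rounding of $(\varepsilon^j_2-4\varepsilon^{j+1}_2)\,e_3$.

The $w^j$ are the *outputs* of the run. Step (R1) splits one real number into two. One of these is passed on, and the other selects the next scale in (R2). The outputs are then read from the successive scales.

The $t_j$ and $\rho^j$ are linear in $x$ and the lattice points, so being a run on $x$ is a condition.

**Proposition 4.2:**

(a) Every $x\in\mathbb R$ has a run of length $L$. All points of all such runs have norm at most $c(1+|x|)$, where $c$ is computable from $K$ and $L$.

(b) Let $n_0,\dots,n_{L-1}$ be any integers. For each far term $\lambda$ of the balanced sequence there is a number $x_\lambda$, with $x_\lambda\to+\infty$, such that every $x$ in some neighborhood of $x_\lambda$ has exactly one run of length $L$, and its outputs are $w^j=n_j\lambda$.

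**Proof:** Part (a) follows by induction from Lemma 4.1 and the bound $\|a\|\le\|\xi\|+R\|\varepsilon^*\|$ for an $\varepsilon$-rounding $a$ of $\xi$.

For (b), we first construct a pattern that does not depend on $\lambda$, working backward from $j=L$. We then multiply the pattern by $\lambda$.

*Step 1.* Let $N=\max(1,|n_0|,\dots,|n_{L-1}|)$. By Lemma 3.1(c), choose a positive unit $\mu^L$ with $\mu^L_3<1$ and $\mu^L_i>2N$ for all $i\ne3$. Put $J_L=(-1,1)$.

For $j=L-1,\dots,0$ we will choose a positive unit $\mu^j$ with $\mu^j_2>2N$ and $\mu^j_3<1$, a point $\alpha^j\in\Lambda$, and a nonempty open interval $J_j$. They are to satisfy

$$\left\|\frac{(\mu^j_2-4\mu^{j+1}_2)e_3-n_j}{\mu^L}\right\|<\frac12,\tag{4.2}$$

and, for every $\tau\in J_j$, the vector $\zeta=\tau e_{\iota(j)}-\alpha^j$ is to satisfy

$$\left\|\frac{\zeta}{\mu^j}\right\|<\frac12,\qquad \zeta_1\in J_{j+1},\qquad\left\|\frac{\zeta_2e_3-\mu^{j+1}}{\mu^j}\right\|<\frac12.\tag{4.3}$$

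Suppose that $\mu^{j+1}$ and $J_{j+1}$ have been chosen, and pick $\tau'\in J_{j+1}$. Lemma 3.1(c) gives a positive unit $\mu^j$ with $\mu^j_3<1$ and

$$|\mu^j_2-4\mu^{j+1}_2-n_j|<\tfrac12\mu^L_3,\qquad \mu^j_i>2\max(\mu^{j+1}_i,|\tau'|)\quad(i\ne2,3).$$

The first inequality is the third coordinate of (4.2). The other coordinates of (4.2) hold because $\mu^L_i>2N$. Moreover,

$$\mu^j_2>4\mu^{j+1}_2-N-\tfrac12>2\mu^{j+1}_2>2N.$$

Thus $\mu^{j+1}_i/\mu^j_i<\frac12$ for every $i\ne3$. We also have $|\tau'|/\mu_1^j<\frac12$ and $\mu^{j+1}_3/\mu^j_2<\frac12$. Consequently the vector

$$\zeta=\tau'e_1+\mu^{j+1}_3e_2$$

satisfies (4.3). The vectors satisfying (4.3) form an open set. By (F2), this set contains $\tau e_{\iota(j)}-\alpha^j$ for some $\alpha^j\in\Lambda$ and all $\tau$ in some open interval $J_j$. This completes the construction.

*Step 2.* Fix $\tau_0\in J_0$. Define successively $\zeta^j=\tau_je_{\iota(j)}-\alpha^j$ and $\tau_{j+1}=\zeta^j_1$. By (4.3), $\tau_j\in J_j$ for each $j$. For a term $\lambda$ of the balanced sequence, put

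$$x_\lambda=\lambda_1\mu^0_1+\lambda_2\tau_0,\qquad\varepsilon^j=\lambda\mu^j,\qquad a^j=\lambda\alpha^j,\qquad w^j=n_j\lambda.$$

Clearly $x_\lambda\to+\infty$. We check that, for far terms $\lambda$, all the roundings in (R0)–(R3) are sharp.

In (R0),

$$x_\lambda e_1-\varepsilon^0=(\lambda_2\tau_0,\,-\lambda_2\mu^0_2,\dots,-\lambda_d\mu^0_d)\to0,$$

and $t_0=\lambda_2\tau_0$.

In (R1), induction gives $t_j=\lambda_{\iota(j)}\tau_j$ and $\rho^j=\lambda\zeta^j$. Hence $\rho^j/\varepsilon^j=\zeta^j/\mu^j$, which has norm less than $\frac12$ by (4.3).

For (R2) and (R3), put $\kappa=\lambda_2/\lambda_3$. Then

$$\frac{\rho^j_2e_3-\varepsilon^{j+1}}{\varepsilon^j}=\frac{\kappa\zeta^j_2e_3-\mu^{j+1}}{\mu^j},\qquad
\frac{(\varepsilon^j_2-4\varepsilon^{j+1}_2)e_3-w^j}{\varepsilon^L}=\frac{\kappa(\mu^j_2-4\mu^{j+1}_2)e_3-n_j}{\mu^L}.$$

Since $\kappa\to1$, both vectors eventually have norm less than $\frac12$, by (4.3) and (4.2).

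Now keep $\lambda$ and all the lattice points fixed. Sharpness is given by finitely many strict inequalities that are continuous in $x$, so it persists near $x_\lambda$. Applying Lemma 4.1 to each rounding in turn shows that such an $x$ has no other run. ∎

**Theorem 4.3:** Let $K$ be a real Galois number field of degree at least three. From $p\in\mathbb Z[y_1,\dots,y_s]$ one can compute MIMM's over $K$ for two functions $f_p,g_p:[0,+\infty)\to[0,1]$ with the properties below. The numbers of variables and constraints are bounded in terms of $K$, $s$ and $\deg p$.

(a) $f_p$ takes only the values 0 and 1. $g_p$ is continuous and piecewise-linear, with slopes in $\{0,1,-1\}$ and finitely many pieces on each bounded interval. Both vanish on $\theta\mathbb N$.

(b) If $p$ has no zero in $\mathbb N^s$, then $f_p=g_p=0$.

(c) If $p$ has a zero in $\mathbb N^s$, then both functions are positive at arbitrarily large points, and $f_p$ is not lower semi-continuous. Neither function has a rational MIMM or a PUMM.

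(d) If $f_p(x)>0$ or $g_p(x)>0$, then $p$ has a zero in $\mathbb N^s$ of norm at most $c(1+x)$, where $c$ is computable from $K$ and $p$.

**Proof:** Take $\Phi$, $r$ and $k$ from Lemma 3.4, and consider runs of length $r+2$. Name their outputs, in order, $v,w,Y^1,\dots,Y^r$. For $U\in\Lambda$, write $U\lhd w$ if $U\sqsubseteq w$ or $-U\sqsubseteq w$ in $\Gamma_1$.

Form a condition $\widetilde\Phi$ from $\Phi$ as follows. Replace each $y_i$ by the first coordinate $Y^i_1$. Replace each $u_i$ by the first coordinate $U^i_1$ of a new variable $U^i\in\Lambda$. Replace each constant term $\gamma$ by $\gamma v_1$. Say that a run *passes* if

1. $v_1>0$, and $\operatorname{Prog}(v,w)$ holds in $\Gamma_1$;
2. $Y^i\lhd w$ for $i=1,\dots,r$;
3. $\widetilde\Phi$ holds for all $U^1,\dots,U^k\lhd w$.

Let $T$ be the set of $x\in\mathbb R$ all of whose runs pass, and let $S=\mathbb R\setminus T$.

*The set $S$ is representable.* A number $x$ is in $S$ exactly when there exist a run on $x$ and lattice points witnessing the failure of one of the three requirements. This is expressed by a condition.

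*The set $S$ is closed, and it meets each compact interval in finitely many intervals.* By Proposition 4.2(a), only finitely many tuples of lattice points occur as runs on a bounded set of $x$. Whether a run passes depends only on the tuple. The set of $x$ on which a given tuple is a run is defined by a condition, and it is closed because $W$ is closed.

*Each point of $T$ yields a zero of $p$.* Let $x\in T$. By Proposition 4.2(a), $x$ has a run, and this run passes. By Lemma 3.2, $w=Nv$ for some $N\in\mathbb N$, and the points $U\lhd w$ are exactly the multiples $nv$ with $|n|\le N$. So $Y^i=y_iv$ for some $y\in\mathbb Z^r$ with $\|y\|\le N$.

Dividing each inequality of $\widetilde\Phi$ by $v_1>0$, requirement 3 says that $\Phi(y,u)$ holds for all integer $u$ with $\|u\|\le N$. By Lemma 3.4(i), $(y_1,\dots,y_s)$ is a zero of $p$. Since $\|v\|\ge1$,

$$\|y\|\le N\le\|w\|\le c(1+|x|).\tag{4.4}$$

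*Each zero of $p$ yields intervals in $T$ arbitrarily far to the right.* Extend the zero to $y$ as in Lemma 3.4(ii), and put $N=\|y\|$. Apply Proposition 4.2(b) to the integers $1,N,y_1,\dots,y_r$. Every $x$ near $x_\lambda$ has a single run, with outputs

$$\lambda,\ N\lambda,\ y_1\lambda,\dots,y_r\lambda.$$

For far terms $\lambda$, this run passes, by Lemmas 3.3(a), 3.2 and 3.4(ii).

Now define

$$f_p(x)=\begin{cases}0&\text{if }x\in S\cup(\mathbb Z+\theta\mathbb Z)\\1&\text{otherwise,}\end{cases}\qquad\qquad g_p(x)=\operatorname{dist}(x,\,S\cup\theta\mathbb Z).$$

Lemma 2.1 supplies both MIMM's, and (a) follows from the structure of $S$. Both functions vanish outside $T$, which gives (b) and, by (4.4), also (d).

Suppose that $p$ has a zero. Every nonempty open interval in $T$ contains points outside the countable set $\mathbb Z+\theta\mathbb Z$, and both functions are positive at such points. Since $f_p$ vanishes on a dense set, it is not lower semi-continuous there. Lemma 2.2 gives the last assertion of (c). ∎

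**Corollary 4.4:** Let $K$ be a real number field that contains a Galois extension of $\mathbb Q$ of degree at least three. There is a constant $B$ such that the following statements hold for MIMM's over $K$, with at most $B$ variables and constraints, for functions $f:[0,+\infty)\to[0,1]$.

(a) It is undecidable whether $f$ is continuous, and whether $f$ is lower semi-continuous.

(b) Each of the following is undecidable, even when $f$ is known to be continuous and piecewise-linear with slopes in $\{0,1,-1\}$: whether $f=0$; whether $f$ is linear for large $x$; and whether $f$ has a linear programming model, a bounded-integer MIMM, a rational MIMM, or a PUMM.

(c) For discontinuous $f$, no computable function of the data bounds the infimum of the points of discontinuity. The same holds for the first breakpoint of a nonlinear $f$ as in (b).

**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $q(a,y_1,\dots,y_s)$ such that the set of $a\in\mathbb N$ for which $q(a,\cdot)$ has a zero in $\mathbb N^s$ is the halting set. Apply Theorem 4.3, over the Galois subfield, to $p=q(a,\cdot)$. The size of the models is bounded independently of $a$. Parts (a) and (b) follow from $f_p$ and $g_p$, respectively.

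A computable bound as in (c) would give, by Theorem 4.3(d), a computable bound on the smallest zero of $q(a,\cdot)$. A finite search would then decide the halting set. ∎

We can now justify the example of section 1. Adding the models for $\varphi$ and $g_p$ gives a MIMM for $\varphi+g_p$. Suppose this function has a rational MIMM or a PUMM. Impose $x\ge2$ and subtract $x$ from the objective. Lemma 2.2 then shows that $g_p$ vanishes for large $x$, so $p$ has no zero in $\mathbb N^s$.

## 5. Bounded Intervals and Quadratic Fields

The results of [11] turn on the unbounded segment of a function, and so does Corollary 4.4. Xu, Wei and Yu [13, Proposition 2.5] showed that the closure of a bounded mixed-integer convex representable set is a finite union of compact convex sets. Steps 1 and 2 below give an effective polyhedral version of their argument. Step 3 adds a test for whether the set is already closed.

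**Theorem 5.1:** There is an algorithm that, given a rational $M>0$ and a MIMM with real algebraic data for a function $f:[0,+\infty)\to[0,1]$, decides whether the restriction of $f$ to $[0,M]$ is lower semi-continuous. If it is, the restriction is piecewise-linear with finitely many pieces, and the algorithm lists them. In particular, continuity of the restriction is decidable.

**Proof:** For a polyhedron $P\subseteq\mathbb R^2\times\mathbb R^k$, let $X(P)$ and $U(P)$ be its projections onto the two factors, and let

$$S(P)=\{\xi\in\mathbb R^2\mid(\xi,u)\in P\text{ for some }u\in\mathbb Z^k\}.$$

Since minima are attained, elimination of the continuous variables expresses

$$E=\{(x,z)\mid0\le x\le M,\ f(x)\le z\le1\}$$

as $S(P)$, where $P$ has data in a number field and $X(P)$ is bounded. The restriction of $f$ is lower semi-continuous exactly when $E$ is closed.

Call a nonempty $P$ *reduced* if $U(P)$ is full-dimensional and no nonzero integer vector is orthogonal to its recession cone. (For $k=0$ this always holds.) It can be tested by linear algebra, after expanding the data in a basis of the field over $\mathbb Q$.

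*Step 1. One can write $S(P)$ as a finite union of sets $S(P_j)$ with $P_j$ reduced.* Discard $P$ if it is empty. If a nonzero integer vector $h$ is orthogonal to the recession cone of $U(P)$, then $h\cdot u$ is bounded on $U(P)$, so it takes finitely many integer values there. If $U(P)$ lies in a hyperplane, expanding the equation of that hyperplane in a rational basis gives a rational equation, with nonzero left side, that holds at all integer points of $U(P)$.

In either case the integer points lie on finitely many computable rational hyperplanes. Parametrize the integer points of each, if there are any, by $\mathbb Z^{k-1}$, and repeat.

*Step 2. The structure of $S(P)$ for reduced $P$.* Let $C$ be the recession cone of $U(P)$. Since $X(P)$ is bounded, the recession cone of $P$ is $\{0\}\times C$. No rational hyperplane through the origin contains $C$, so some vector of $C$ lies in none of these countably many hyperplanes. By Kronecker's theorem, $O+C$ contains an integer point for every nonempty open set $O\subseteq\mathbb R^k$.

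Restricting $\xi$ to a small closed square centered at a point of $X(P)$ changes neither the affine hull of $P$ nor its recession cone. Hence $S(P)$ is dense in $X(P)$.

Call $P$ *thick* if $\dim P=\dim X(P)+k$. In that case, the fibre over any point of the relative interior of $X(P)$ is $k$-dimensional and is preserved by adding $C$. So $S(P)$ contains that relative interior.

If $P$ is not thick, each fixed $u$ contributes a set of dimension at most $\dim P-k<\dim X(P)$. So $S(P)$ has measure zero in the affine hull of $X(P)$.

*Step 3. One can decide whether a polytope $Y$ with algebraic data lies in $E$.* We use induction on $\dim Y$. Apply Step 1 to $E\cap Y$. If $Y$ is a point, then $Y\subseteq E$ exactly when some reduced polyhedron results.

Otherwise, let $X_1,\dots,X_m$ be the sets $X(P_j)$ for which $P_j$ is thick and $\dim X(P_j)=\dim Y$. The remaining sets $S(P_j)$ have measure zero in the affine hull of $Y$. If the $X_i$ do not cover $Y$, the uncovered part has positive measure, so $Y\not\subseteq E$. If they do cover $Y$, then by Step 2 we have $Y\subseteq E$ exactly when every facet of every $X_i$ lies in $E$. This is decidable by induction.

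Finally, apply Step 1 to $E$ itself. By Step 2, the closure of $E$ is $\bigcup X(P_j)$. Step 3 decides whether each $X(P_j)$ lies in $E$, and hence whether $E$ is closed. If it is, then $E$ is an explicit finite union of polytopes in the plane, from which the pieces of $f$ can be read off. ∎

Running this algorithm for $M=1,2,\dots$ eventually detects any discontinuity. So for the models in Corollary 4.4, continuity is exactly as hard as the complement of the halting problem.

**Corollary 5.2:** Let $K$ be a real Galois number field. For MIMM's over $K$ for functions $f:[0,+\infty)\to[0,1]$, continuity is decidable if and only if $[K:\mathbb Q]\le2$. The same holds for lower semi-continuity.

**Proof:** Corollary 4.4 covers degree at least three. Otherwise $K\subseteq\mathbb Q(\theta)$ for some real quadratic irrational $\theta$. The graph of $f$ is then definable in $(\mathbb R,<,+,\mathbb Z,x\mapsto\theta x)$, so both properties are first-order sentences about this structure. Its theory is decidable by Hieronymi [3, Theorem A]. ∎

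## 6. Summary

Table 1 collects the results for MIMM's of one variable with optimal values in $[0,1]$.

| Coefficients | Domain | Continuity and lower semi-continuity | Remarks |
|---|---|---|---|
| Real algebraic | $[0,M]$ | Decidable | Theorem 5.1 |
| Rational, or in one real quadratic field | $[0,+\infty)$ | Decidable | Follows from [3] |
| In a real number field with a Galois subfield of degree at least 3 | $[0,+\infty)$ | Undecidable, with boundedly many variables and constraints | Corollary 4.4; existence of a rational MIMM or a PUMM is also undecidable |

Table 1: Testing the Continuity of Unrestricted MIMM's

Thus continuity can be tested for models that use only the coefficient $\sqrt2$ of [11]. It cannot be tested if $\sqrt3$ is allowed as well, or if $\sqrt2$ is replaced by $2\cos(2\pi/7)$.

We have not settled the one-variable problem over the remaining real number fields, such as $\mathbb Q(\sqrt[3]2)$. Our rounding procedure uses each conjugate as a separate linear form, and these forms need not have coefficients in such a field. In addition, the polynomial $p$ enters the coefficient matrices of our models. We do not know whether continuity remains undecidable when the matrices are fixed and only $b$ varies.
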